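# How much smoothing makes the V cycle robust to coefficient jumps?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider Notay's V cycle preconditioner, in which a recursive block factorization is stabilized by smoothing on the coarse grids. We apply it to Dirichlet diffusion problems on uniform grids, with a scalar coefficient that jumps arbitrarily between the cells of a fixed Cartesian partition. The two-level condition number is then at most $2^{d-1}$. We determine, up to constant factors, the worst case condition number of the V cycle on levels $m,\dots,\ell$.

In 3D it is of order $2^{\ell-m}$, whatever coefficient independent numbers of damped Jacobi or relaxed ILU steps are used. In 2D it is given by an explicit formula, valid whenever the number of steps does not decrease from fine to coarse grids. It is bounded if and only if this number grows at least geometrically and $m+1$ is at least a fixed fraction of $\ell+1$. The 2D formula also holds for the standard multigrid V cycle. It thus yields a V cycle of linear cost, with linear interpolation and Jacobi smoothing, that converges uniformly for all such coefficients, including checkerboards.

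**keywords:** multilevel preconditioning, variable V cycle, discontinuous coefficients, lower bounds.

**AMS classification:** 65F10, 65N55.

## 1 Introduction

We are concerned with the symmetric positive definite systems

$$A\mathbf u=\mathbf b \tag{1.1}$$

obtained by discretizing $-\nabla\cdot(a\nabla u)=f$ in dimension $d=2$ or $3$, where $a$ is piecewise constant. For use with conjugate gradients, one seeks a preconditioner $B$ such that

- applying $B^{-1}$ costs a bounded number of operations per unknown;
- the ratio $\kappa(B^{-1}A)$ of the extreme eigenvalues is bounded uniformly in the mesh size and in the values of $a$.

Two-level block factorizations meet the second requirement when the jumps are aligned with the coarse grid, and polynomially stabilized W cycles can carry this property over to many levels [2, 11]. Notay [10] proposed to replace the W cycle by a V cycle with smoothing on all grids but the finest. He proved optimality under an approximation property, and observed condition numbers close to the two-level ones, also in tests with discontinuous coefficients. Since smoothing is cheap on coarse grids, one may ask whether enough of it restores the full robustness of the two-level method.

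For a bounded amount of smoothing the situation is well understood. With $\ell$ levels, hierarchical basis arguments give the coefficient independent bound $\mathcal O(\ell^2)$ in 2D [3], and $\mathcal O(2^\ell)$ in 3D. Uniform multilevel bounds hold for quasi-monotone coefficients [5], or if the coarse grids are kept fine near cross points [13]. In general, one has logarithmic bounds after discarding a few eigenvalues [16].

The closest earlier work is that of Oswald [12], who determined the worst case of the additive BPX method; see also [15]. The use of subdomains that touch at a single point comes from these two papers, and we claim no novelty for the orders $\ell^2$ and $2^\ell$ with a fixed number of smoothing steps. Increasing the number of steps on coarser grids is the variable V cycle of Bramble and Pasciak [4]. To our knowledge, its effect on the worst case over all jumps has not been determined. Lottes [8] reports a problem with jumps in which higher smoothing degrees bring very little gain.

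Here we determine this effect. Let levels $m,\dots,\ell$ be used, with an exact solve on level $m$ and $\nu_k$ damped Jacobi or relaxed ILU steps on level $k$. Let $\kappa^*$ be the supremum of the condition number over all positive coefficients that are constant on the cells of level $0$. We prove the following.

- In 3D, $\kappa^*\asymp 2^{\ell-m}$ for any numbers $\nu_k$ that do not depend on $a$.
- In 2D, if $\nu_{m+1}\ge\dots\ge\nu_{\ell-1}\ge\nu_\ell:=1$, then
$$\kappa^*\asymp H:=\max_{m<k\le\ell}\ (\ell-k+L_k)\sum_{i=m+1}^{k}\frac1{L_i^2},\qquad L_k=1+\min\bigl(k,\lfloor\log_4\nu_k\rfloor\bigr). \tag{1.2}$$

Thus smoothing cannot replace the W cycle in 3D. In 2D it can, since $H$ is bounded for $\nu_k=2^{\ell-k}$ and $m=\lfloor\ell/2\rfloor$, but subgeometric growth of $\nu_k$ is not sufficient.

Section 2 defines the problems and the preconditioner. Section 3 contains the proofs. Section 4 discusses smoothers, the choice of $\nu_k$ and $m$, cheaper variants, and cost.

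## 2 Algebraic multilevel preconditioning and coefficient jumps

Let $\Omega=(0,N)^d$, with $N\ge4$ an integer. We call *subdomains* the unit cubes $K$ with integer vertices, and assume that $a=a_K>0$ on each of them. Level $k\ge0$ is the grid of mesh size $h_k=2^{-k}$. Grid functions vanish on $\partial\Omega$. The box integration scheme gives the five or seven point matrices

$$v^tA_kv=h_k^{d-2}\,2^{1-d}\sum_{\text{cells }c}a_c\sum_{\text{edges }\{x,y\}\text{ of }c}\bigl(v(x)-v(y)\bigr)^2=:\|v\|_A^2 . \tag{2.1}$$

For these coefficients, the matrices $A_k$ are also those produced by the coarsening rules of [10, Section 4.4]. We set $D_k=\operatorname{diag}(A_k)$ and omit the level index when it is clear.

For $k\ge1$, order last the nodes that belong to level $k-1$. This defines blocks $A_{11},A_{12},A_{21},A_{22}$ of $A_k$ and the Schur complement $S_k=A_{22}-A_{21}A_{11}^{-1}A_{12}$. Let $Jw$ be the restriction of $w$ to the nodes of level $k-1$. Then

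$$2^{1-d}A_{k-1}\le S_k\le A_{k-1}. \tag{2.2}$$

Indeed, splitting each coarse edge in two gives $\|Jw\|_A^2\le2^{d-1}\|w\|_A^2$. On the other hand, by convexity, multilinear interpolation does not increase the energy (2.1).

Fix $0\le m<\ell$. The preconditioner $B_\ell$ analyzed in [10] is defined by $M_m=A_m^{-1}$ and

$$B_k=\begin{pmatrix}A_{11}&\\A_{21}&M_{k-1}^{-1}\end{pmatrix}\begin{pmatrix}I&A_{11}^{-1}A_{12}\\&I\end{pmatrix},\qquad I-M_kA_k=G_k\,(I-B_k^{-1}A_k)\,G_k . \tag{2.3}$$

Here $G_k=I-R_kA_k$, and the smoothers $R_k$, $m<k<\ell$, are symmetric positive definite.

We describe the smoothers by a constant $\gamma\ge1$ and numbers $\nu_k\ge1$. We always assume

$$R_k\le A_k^{-1},\qquad R_k\le\gamma\,\nu_k\,D_k^{-1}. \tag{2.4}$$

The first inequality is the one required in [10, Theorem 3.1]. The second says that $R_k$ is no stronger than about $\nu_k$ Jacobi steps. Where stated, we also assume the converse,

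$$R_k^{-1}\le\gamma\,\bigl(A_k+\nu_k^{-1}D_k\bigr). \tag{2.5}$$

Both (2.4) and (2.5) hold, with an absolute constant $\gamma$, for $\nu_k$ steps of either smoother used in [10]; see Section 4.1.

The matrices $R_k$ may depend on $a$, but $\gamma$ and $\nu_k$ may not. We study

$$\kappa^*=\sup_a\ \kappa(B_\ell^{-1}A_\ell).$$

The constants hidden in $\lesssim$, $\gtrsim$ and $\asymp$ depend at most on $\gamma$.

## 3 Theoretical analysis

### 3.1 A variational description of the V cycle

Put

$$X_k=A_k(I-G_k^2)^{-1}=(2R_k-R_kA_kR_k)^{-1}.$$

The matrix $G_k$ is selfadjoint in the $X_k$ inner product, and its spectrum lies in $[0,1)$. Moreover,

$$A_k\le X_k,\qquad \tfrac12R_k^{-1}\le X_k\le R_k^{-1}. \tag{3.1}$$

For $w$ on level $k$, define the nonnegative quantities

$$f_k(w)=\|w\|_A^2-\|Jw\|_{S_k}^2,\qquad c_k(w)=\|Jw\|_A^2-\|Jw\|_{S_k}^2 .$$

A *chain* for $u$ is a sequence $w_\ell=u,w_{\ell-1},\dots,w_{m+1}$ with $w_k$ on level $k$. We write $v_k=Jw_{k+1}$ for $m\le k<\ell$. The following lemma is a form of the Xu–Zikatanov identity [17] adapted to (2.3).

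**Lemma 3.1** *For every chain, the two expressions*

$$\Phi=\|v_m\|_A^2+\sum_{m<k\le\ell}f_k(w_k)+\sum_{m<k<\ell}\|v_k-G_kw_k\|_{X_k}^2, \tag{3.2}$$

$$\Phi=\|u\|_A^2+\sum_{m<k\le\ell}c_k(w_k)+\sum_{m<k<\ell}\|w_k-G_kv_k\|_{X_k}^2 \tag{3.3}$$

*agree, and $u^tB_\ell u$ is the minimum of $\Phi$ over all chains for $u$. Further, let*

$$q_k=f_k(w_k)+c_k(w_k)+\|v_k-w_k\|_{X_k}^2+\|A_kw_k\|_{X_k^{-1}}^2 ,$$

*the last two terms being omitted for $k=\ell$. Then*

$$\|w_k\|_A^2\le\Phi,\qquad \sum_kq_k\le8\Phi . \tag{3.4}$$

**Proof** By (2.3), $w^tB_kw=f_k(w)+(Jw)^tM_{k-1}^{-1}Jw$ and $M_k=X_k^{-1}+G_kB_k^{-1}G_k^t$. The latter relation gives

$$v^tM_k^{-1}v=\min_w\ \bigl(\|v-G_kw\|_{X_k}^2+w^tB_kw\bigr).$$

By recursion, $u^tB_\ell u$ is the minimum of (3.2).

Put $y=v_k-G_kw_k$ and $y'=w_k-G_kv_k$. Then

$$\|y\|_{X_k}^2-\|y'\|_{X_k}^2=\|v_k\|_A^2-\|w_k\|_A^2,\qquad f_k(w_k)-c_k(w_k)=\|w_k\|_A^2-\|v_{k-1}\|_A^2 .$$

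Summing over all levels gives (3.3). Summing from the coarsest level up to $w_k$ gives $\|w_k\|_A^2\le\Phi$. Finally,

$$(I+G_k)(v_k-w_k)=y-y',\qquad X_k^{-1}A_kw_k=(I-G_k^2)w_k=y'+G_ky .$$

The last two terms of $q_k$ therefore add up to at most $4\|y\|_{X_k}^2+4\|y'\|_{X_k}^2$, and (3.4) follows. ■

By (3.3), $u^tB_\ell u\ge\|u\|_A^2$, with equality if $Ju=0$. Hence

$$\kappa(B_\ell^{-1}A_\ell)=\max_{u\ne0}\ \frac{u^tB_\ell u}{\|u\|_A^2}. \tag{3.5}$$

### 3.2 A test problem and the three dimensional case

All our lower bounds use one family of coefficients. Let

$$K_0=[0,1]^d,\qquad K_1=[1,2]^d,\qquad K_2=[2,3]\times[1,2]^{d-1},$$

and set

$$a=T\ \text{ on }K_0\cup K_2,\qquad a=1\ \text{ on }K_1,\qquad a=T^{-1}\ \text{ elsewhere}. \tag{3.6}$$

The subdomain $K_1$ meets $K_0$ only at $z_0=(1,\dots,1)$. It shares a face with $K_2$, which does not touch $\partial\Omega$. The role of $K_2$ is to stop the smoother from shifting the values on that face. Let $E(v)$ denote the contribution of the cells of $K_1$ to (2.1).

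**Lemma 3.2** *Assume $\kappa^*<\infty$. Let $u$ be a fixed vector on level $\ell$, equal to $0$ on $K_0$ and to $1$ on $K_2$. For each $T$, take a minimizing chain for $u$. Then, along some sequence $T\to\infty$, the numbers $\Phi$, $q_k$ and the restrictions of $v_k,w_k$ to $K_0\cup K_1\cup K_2$ converge.*

*The limits of $v_k$ and $w_k$ equal $0$ on $K_0$ and $1$ on $K_2$. Denoting the limits by the same symbols, one has*

$$E(v_m)\le\Phi,\qquad E(w_k)\le\Phi,\qquad \Phi\le\kappa^*E(u). \tag{3.7}$$

**Proof** We have $\Phi\le\kappa^*\|u\|_A^2=\kappa^*\bigl(E(u)+\mathcal O(T^{-1})\bigr)$. By (2.4), (3.1) and (3.4), the norms $\|v_k-w_k\|_{D_k}$ stay bounded as $T\to\infty$. Thus $v_k-w_k$ is bounded on $K_1$ and is $\mathcal O(T^{-1/2})$ on $K_0\cup K_2$. Since $J$ preserves nodal values, the statements on convergence follow by descending induction on $k$ and compactness. Lemma 3.1 then gives (3.7). ■

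**Theorem 3.1** *Let $d=3$, and assume (2.4) with arbitrary numbers $\gamma,\nu_k$ independent of $a$. There are absolute constants $c,C>0$ such that*

$$c\,2^{\ell-m}\le\kappa^*\le C\,2^{\ell-m}.$$

**Proof** Let $v$ be a grid function of mesh size $h$ on a cube, and let $E_0(v)$ be its energy on that cube with coefficient one. Apply to its trilinear interpolant the Sobolev–Poincaré inequality in $L^6$, followed by the inverse inequality from $L^6$ to $L^\infty$. This gives, independently of the size of the cube,

$$|v(x)-v(y)|^2\le C\,h^{-1}E_0(v). \tag{3.8}$$

For the upper bound, take the chain in which $w_k=v_k$ is the restriction of $u$ to level $k$. Applying (3.8) to $u$ on each cell of level $k$ gives $\|v_k\|_A^2\le C\,2^{\ell-k}\|u\|_A^2$. Also, $c_k(w_k)\le\|v_{k-1}\|_A^2$ and $\|(I-G_k)v_k\|_{X_k}^2\le\|v_k\|_A^2$. The bound follows from (3.3).

For the lower bound, let $u=1$ at all nodes of $K_1\cup K_2$ other than $z_0$, and $u=0$ at the remaining nodes. Then $E(u)=\frac34h_\ell$. The limit $v_m$ in Lemma 3.2 takes both values $0$ and $1$ on $K_1$, so $E(v_m)\ge h_m/C$ by (3.8). Now use (3.7). ■

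### 3.3 Local estimates in two dimensions

From now on $d=2$. Cut each cell along its diagonal of slope $-1$, and identify level $k$ with the space $V_k$ of continuous piecewise linear functions vanishing on $\partial\Omega$. These spaces are nested, $J$ is nodal interpolation, and, for $v,w\in V_k$,

$$(v,w)_A=\int_\Omega a\,\nabla v\cdot\nabla w,\qquad \|v\|_a^2:=\int_\Omega a\,v^2\asymp h_k^2\,v^tD_kv .$$

Working on each coarse cell, one sees that

$$\|y\|_a\lesssim h_k\|y\|_A\qquad\text{if }y\in V_k,\ Jy=0. \tag{3.9}$$

Let $\bar w\in V_k$ be the function of least energy with $J\bar w=Jw$. Then $f_k(w)=\|w-\bar w\|_A^2$ and $c_k(w)=\|Jw-\bar w\|_A^2$. Also $f_k(w)=(w,w-\bar w)_A$, so that $f_k(w)\lesssim\|Aw\|_{D^{-1}}^2$ by (3.9). Consequently,

$$\|w-Jw\|_A^2\le2f_k(w)+2c_k(w),\qquad c_k(w)\lesssim\|w-Jw\|_A^2+\|Aw\|_{D^{-1}}^2 . \tag{3.10}$$

For a subdomain $K$ and one of its corners $z$, let $Q_s=Q_s(K,z)\subset K$ be the square of side $h_s$ with corner $z$. Given $w\in V_k$, put $U_i=Q_i\setminus Q_{i+1}$ for $i<k$, and $U_k=Q_k$. Then, for $0\le s\le k$,

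$$h_s^{-1}\|w-w(z)\|_{L^2(Q_s)}\lesssim\sum_{i=s}^k\|\nabla w\|_{L^2(U_i)}\le(k-s+1)^{1/2}\,\|\nabla w\|_{L^2(K)} . \tag{3.11}$$

Indeed, Poincaré's inequality on $U_i\cup U_{i+1}$ bounds the difference between the means of $w$ on $U_i$ and on $U_{i+1}$. The mean on $U_k$ differs from $w(z)$ by $\lesssim\|\nabla w\|_{L^2(U_k)}$, since $U_k$ is a single cell. Poincaré's inequality on $Q_s$ completes the argument.

For continuous $u\in H_0^1(\Omega)$, define

$$\Gamma_s(u)=\sum_{K}\sum_{\text{corners }z}a_K\,h_s^{-2}\,\|u-u(z)\|_{L^2(Q_s(K,z))}^2 .$$

If $u\in V_\ell$, then (3.11) and Minkowski's inequality provide numbers $\beta_i\ge0$ such that

$$\Gamma_s(u)\le\Bigl(\sum_{i=s}^\ell\beta_i\Bigr)^2\quad(0\le s\le\ell),\qquad \sum_{i=0}^\ell\beta_i^2\lesssim\|u\|_A^2 . \tag{3.12}$$

**Lemma 3.3** *(a) For continuous $u\in H_0^1(\Omega)$ and $s\ge0$, there is $y\in V_s$ such that*

$$\|y\|_A^2+h_s^{-2}\|u-y\|_a^2\lesssim\|u\|_A^2+\Gamma_s(u).$$

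*(b) For $u\in V_\ell$ and $0\le k\le\ell$, there is $y\in V_k$ such that*

$$\|y\|_A^2+\|u-y\|_a^2\lesssim\frac{\ell+1}{k+1}\,\|u\|_A^2 .$$

**Proof** (a) We use an interpolant of Scott–Zhang type [14]. At integer points set $y=u$. At any other node $x$, let $y(x)$ be the mean of $u$ on a grid segment of level $s$ ending at $x$. If $x$ lies on a side of a subdomain, choose the segment in that side.

Let $c\subset K$ be a cell, and let $\tilde c$ be the union of the cells of $K$ that touch $c$. By the trace and Poincaré inequalities, the nodal values of $y$ on $c$ differ from the mean of $u$ on $c$ by $\lesssim\|\nabla u\|_{L^2(\tilde c)}$. The only exception is a corner $z$ of $K$, where the difference is at most $h_s^{-1}\|u-u(z)\|_{L^2(c)}$. Squaring, multiplying by $a_K$ and summing gives (a).

(b) For $k\le2$, use (a) with $s=0$, together with (3.12). For $k\ge3$, put $p=(\ell-1)/(k-2)\ge1$. In the disc of radius $\frac12$ around each integer point, let $\chi$ be the radial map that sends the radius $\varrho$ to $\frac12(2\varrho)^p$. Elsewhere let $\chi$ be the identity. This map preserves each subdomain. Set $\tilde u=u\circ\chi$.

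In logarithmic polar coordinates, $\chi$ dilates one variable by $p$. Hence $\|\tilde u\|_A^2\le p\|u\|_A^2$. Since $\tilde u=u$ on a fixed portion of each subdomain, Poincaré's inequality gives $\|u-\tilde u\|_a^2\lesssim p\|u\|_A^2$.

Finally, $\chi$ sends the radius $2h_k$ to $h_\ell$. It thus maps $Q_k(K,z)$ into the single cell $Q_\ell(K,z)$, so that $\Gamma_k(\tilde u)\lesssim\|u\|_A^2$. It remains to apply (a) to $\tilde u$ with $s=k$. ■

Let $\alpha_{xy}$ be the weight of the edge $\{x,y\}$ in (2.1). For an integer point $z\in\Omega$, set

$$\mathcal E_z(w)=\sum_{y\text{ neighbour of }z}\alpha_{zy}\bigl(w(y)-w(z)\bigr)^2 .$$

The next lemma shows that the approximation property can fail only through these terms. Its proof is a discrete version of the classical identity $\int w_{xx}w_{yy}=\int w_{xy}^2$; see [6].

**Lemma 3.4** *For $k\ge1$ and $w\in V_k$,*

$$\|w-Jw\|_A^2+c_k(w)\lesssim\|Aw\|_{D^{-1}}^2+\sum_z\mathcal E_z(w).$$

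**Proof** At an interior node $x$, denote by $a_{ij}$, $i,j=\pm1$, the coefficients of the four adjacent cells. Put

$$\xi_i=w(x)-w(x+ih_ke_1),\qquad \xi_j'=w(x)-w(x+jh_ke_2).$$

Split $A=A'+A''$ into its horizontal and vertical parts. Then

$$D(x)=\sum a_{ij},\qquad (A'w)(x)=\tfrac12\sum a_{ij}\xi_i,\qquad (A''w)(x)=\tfrac12\sum a_{ij}\xi_j' .$$

If $x$ is not an integer point, then $a_{ij}$ depends on at most one index, and hence

$$4\,(A'w)(x)\,(A''w)(x)/D(x)=\sum a_{ij}\,\xi_i\,\xi_j' .$$

At an integer point, both sides are at most $\mathcal E_x(w)$ in absolute value.

For a cell $c$, the four products $\xi\xi'$ at its corners add up to $(\delta_cw)^2$, where $\delta_cw=w_{00}-w_{10}-w_{01}+w_{11}$ is the mixed difference. The product vanishes at a corner lying on $\partial\Omega$. Summing over $x$ therefore gives

$$\|A'w\|_{D^{-1}}^2+\|A''w\|_{D^{-1}}^2+\tfrac12\sum_ca_c(\delta_cw)^2\le\|Aw\|_{D^{-1}}^2+\sum_z\mathcal E_z(w).$$

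Consider a coarse cell. The coefficient is constant on it, and the left side controls its four mixed differences and the two second differences at its centre. These six functionals of the nine nodal values vanish simultaneously only for affine functions. They thus bound the energy of $w-Jw$ on that cell. Sum over the coarse cells and use (3.10). ■

The following estimate is the source of the factors $L_i^{-2}$ in (1.2).

**Lemma 3.5** *Let $z\in\Omega$ be an integer point, let $0\le s\le k$, and put $L=k-s+1$ and $\Omega_z=\{x:|x-z|_\infty<h_s\}$. For all $w\in V_k$ and $t\in\mathbb R$,*

$$L^2\,\mathcal E_z(w)\lesssim W:=\int_{\Omega_z}a|\nabla w|^2+h_s^{-2}\int_{\Omega_z}a\,(w-t)^2+4^{k-s}\sum_{\text{nodes }x\in\Omega_z}\frac{(Aw)(x)^2}{D(x)} .$$

**Proof** Put $\rho=2^{k-s}$. For bounded $\rho$ the first term of $W$ suffices, so we assume that $\rho$ is large. Rescale so that the grid is $\mathbb Z^2$ and $z=0$. The coefficient is then constant in each quadrant of $\Omega_z$, and $D(x)\le4D(0)$ there.

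If a grid function $g$ is even in each variable, then

$$(Ag)(x)=D(x)\Bigl(g(x)-\tfrac14\sum_{y\text{ neighbour of }x}g(y)\Bigr). \tag{3.13}$$

Indeed, the two horizontal edges at $x$ have total weight $D(x)/2$. If $x_1\ne0$ their weights are equal, and if $x_1=0$ the two values of $g$ are equal. The same holds vertically.

*A test function.* Let $\phi$ be the potential kernel of the simple random walk [7, Section 4.4]. It is even in each variable, vanishes at $0$ and equals $1$ at the four neighbours of $0$. Away from $0$ it is positive and discrete harmonic, and

$$\phi(x)=\tfrac2\pi\log|x|+c_0+\mathcal O(|x|^{-2}).$$

Let $\phi_*=\min\{\phi(x):|x|\ge\rho/2\}$. Let $\Psi(\tau)$ equal $0$ for $\tau\le0$, $\tau^2/2$ on $[0,1]$, and $\tau-\frac12$ for $\tau\ge1$. The function $g=\Psi(\phi_*-\phi)$ vanishes for $|x|\ge\rho/2$. By (3.13) and Taylor's formula,

$$Ag=D(\delta_0-\sigma),\qquad 0\le\sigma\lesssim\rho^{-2},$$

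where $\sigma$ is supported in a region $c\rho\le|x|\le\rho/2+1$. Moreover, $g(0)\asymp L$, and $0\le g(x)\lesssim\log(\rho/|x|)$ for $0<|x|<\rho/2$. It follows that

$$\sum g^2\lesssim\rho^2,\qquad \sum_{x\ne0}(g/\phi)^4\lesssim\rho^2L^{-4}. \tag{3.14}$$

For the second bound, the nodes with $|x|\le\sqrt\rho$ contribute $\mathcal O(\rho L^4)$, and $\phi\gtrsim L$ at the others.

*Replacing $t$ by $w(0)$.* The symmetry of $A$ gives

$$D(0)\bigl(w(0)-t\bigr)=\sum g\,Aw+\sum D\sigma\,(w-t).$$

By the Cauchy–Schwarz inequality and (3.14), $D(0)(w(0)-t)^2\lesssim W$. Hence $y=w-w(0)$ satisfies $\rho^{-2}\int_{\Omega_z}a\,y^2\lesssim W$.

On each quadrant, the embedding $H^1\subset L^4$ gives

$$\|y\|_{L^4}^2\lesssim\rho\,\bigl(\rho^{-2}\|y\|_{L^2}^2+\|\nabla y\|_{L^2}^2\bigr).$$

The same bound holds for the $\ell^4$ norm of the nodal values. Put $\zeta=y/\phi$, with $\zeta(0)=0$. Hölder's inequality on each quadrant and (3.14) then give

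$$\|g\zeta\|_D^2\lesssim\rho^2L^{-2}\,W. \tag{3.15}$$

*The estimate.* Let $F=y\zeta$. For $x\ne0$ and any node $x'$,

$$F(x')\ge2\zeta(x)\,y(x')-\zeta(x)^2\phi(x'),$$

with equality for $x'=x$. Since $A\phi=0$ away from $0$ by (3.13), we obtain $AF\le2\zeta\,Aw$ there. At the origin, $(AF)(0)=-\mathcal E_z(w)$. The identity $\sum g\,AF=\sum F\,Ag$ therefore yields

$$g(0)\,\mathcal E_z(w)\le\sum D\sigma F+2\sum g\zeta\,Aw .$$

The first sum is $\lesssim W/L$, because $\phi\gtrsim L$ on the support of $\sigma$. The second is $\lesssim W/L$ by (3.15). As $g(0)\asymp L$, the lemma follows. ■

### 3.4 The upper bound in two dimensions

We set $\nu_\ell=1$ and assume

$$\nu_{m+1}\ge\nu_{m+2}\ge\dots\ge\nu_\ell . \tag{3.16}$$

With $L_k$ as in (1.2), define

$$r_k=h_k\sqrt{\nu_k},\qquad s_k=k+1-L_k,\qquad \|y\|_k^2=\|y\|_A^2+r_k^{-2}\|y\|_a^2 .$$

The number $r_k$ is the distance over which the smoother acts, and $s_k$ is the corresponding level. We use the following facts.

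- The sequence $s_k$ is nondecreasing, and $\ell-k+L_k=\ell-s_k+1$.
- One has $r_{k-1}\ge2r_k$ and $r_k\ge h_{s_k}$. If $s_k>0$, then also $r_k<2h_{s_k}$.
- One has $\nu_k\ge4^{k-s_k}\ge L_k^2$.
- On $V_k$, (2.4) gives $\|y\|_k\lesssim\|y\|_{X_k}$, and (2.5) gives $\|y\|_{X_k}\lesssim\|y\|_k$.

**Theorem 3.2** *Let $d=2$, and assume (2.4), (2.5) and (3.16). Then $\kappa^*\lesssim H$.*

**Proof** The term $k=\ell$ in (1.2) shows that $H\ge\sum_kL_k^{-2}\ge1$. By (2.2) we may assume $\ell\ge m+2$.

Let $u\in V_\ell$ with $\|u\|_A=1$. For $m<k<\ell$, let $w_k$ minimize

$$\mathcal F_k(y)=\|y\|_A^2+r_k^{-2}\|u-y\|_a^2$$

over $V_k$. Put $\mu_k=\mathcal F_k(w_k)$ and $b_k=r_k^{-2}\|u-w_k\|_a^2\le\mu_k$. The Euler equation

$$(w_k,y)_A=r_k^{-2}\int_\Omega a\,(u-w_k)\,y\qquad(y\in V_k)$$

implies

$$\mathcal F_k(y)=\mu_k+\|y-w_k\|_k^2\quad(y\in V_k),\qquad \nu_k\|Aw_k\|_{D^{-1}}^2\lesssim b_k . \tag{3.17}$$

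We estimate (3.3) for this chain.

*The coarsening terms.* Put $\eta_k=\|w_k-Jw_k\|_A^2+c_k(w_k)$. We combine Lemma 3.4 with Lemma 3.5 for $s=s_k$. Each point belongs to at most four of the sets $\Omega_z$.

If $s_k>0$, take $t=u(z)$. Lemma 3.3(a) gives $\mu_k\lesssim1+\Gamma_{s_k}(u)$. Together with (3.17), this yields

$$L_k^2\,\eta_k\lesssim\mu_k+\Gamma_{s_k}(u)\lesssim1+\Gamma_{s_k}(u).$$

If $s_k=0$, take $t=w_k(z)$. Now $r_k\ge1$, so Lemma 3.3(b) gives $\mu_k\lesssim(\ell+1)/(k+1)$. By (3.11),

$$L_k^2\,\eta_k\lesssim\mu_k+\Gamma_0(w_k)\lesssim(k+1)\,\mu_k\lesssim\ell+1 .$$

The levels with $s_k=0$ form an initial segment. By (1.2), their contribution to $\sum\eta_k$ is $\lesssim H$.

For the other levels we use the discrete form of Hardy's inequality with weights [9]: if $\omega_n\ge0$ and $n\sum_{j\ge n}\omega_j\le H$ for all $n\ge1$, then

$$\sum_n\omega_n(x_1+\dots+x_n)^2\lesssim H\sum_jx_j^2 .$$

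To check this, use $(x_1+\dots+x_n)^2\le2\sqrt n\sum_{j\le n}\sqrt j\,x_j^2$. A dyadic splitting then gives $\sum_{n\ge j}\sqrt n\,\omega_n\lesssim H/\sqrt j$.

Take $x_j=\beta_{\ell+1-j}$ from (3.12), and let $\omega_n$ be the sum of $L_k^{-2}$ over the levels with $\ell-s_k+1=n$. The hypothesis holds by (1.2) and the monotonicity of $s_k$. Thus $\sum_kL_k^{-2}\Gamma_{s_k}(u)\lesssim H$, and altogether

$$\sum_{m<k<\ell}\eta_k\lesssim H. \tag{3.18}$$

*The smoothing terms.* Let $m+1<k<\ell$. By (3.17) and (3.9), $\mathcal F_k(v_{k-1})\le\mu_k+C\eta_k$. Since $r_{k-1}\ge2r_k$,

$$\mathcal F_k(v_{k-1})-\mathcal F_{k-1}(v_{k-1})\ge\tfrac34\,r_k^{-2}\|u-v_{k-1}\|_a^2\ge\tfrac38\,b_k-C\eta_k .$$

Using (3.17) on level $k-1$, we obtain

$$\mu_{k-1}+\|v_{k-1}-w_{k-1}\|_{k-1}^2+\tfrac38\,b_k\le\mu_k+C\eta_k .$$

At the top of the chain, (2.2) and (3.9) give

$$\mu_{\ell-1}+\|v_{\ell-1}-w_{\ell-1}\|_{\ell-1}^2=\mathcal F_{\ell-1}(Ju)\lesssim1 .$$

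Add these inequalities, and use $b_{m+1}\le\mu_{m+1}$ and (3.18). The result is

$$\sum_{m<k<\ell}\bigl(b_k+\|v_k-w_k\|_k^2\bigr)\lesssim H. \tag{3.19}$$

Finally, by (2.4), (3.1) and (3.17),

$$\|(I-G_k)w_k\|_{X_k}^2\le\|(I-G_k^2)w_k\|_{X_k}^2=\|Aw_k\|_{X_k^{-1}}^2\lesssim b_k .$$

Therefore $\|w_k-G_kv_k\|_{X_k}^2\lesssim b_k+\|v_k-w_k\|_k^2$. Since $c_\ell(u)\le2$, relations (3.3), (3.18) and (3.19) give $u^tB_\ell u\lesssim H$. ■

### 3.5 The lower bound in two dimensions

**Theorem 3.3** *Let $d=2$, and assume (2.4) and (3.16). Then*

$$\kappa^*\gtrsim\frac{\ell+1}{m+1}+\max_{m<k\le\ell}\frac{\ell-k+L_k}{L_k}. \tag{3.20}$$

*If (2.5) also holds, then $\kappa^*\gtrsim H$.*

**Proof** We may assume $\kappa^*<\infty$. We use the coefficients (3.6), and write $Q_s=Q_s(K_1,z_0)$.

Given $0\le s<\ell$, define $u\in V_\ell$ at the nodes of $K_1$ by

$$u(x)=\min\left(1,\ \frac{\log\bigl(1+|x-z_0|_\infty/h_\ell\bigr)}{\log\bigl(1+2^{\ell-s-1}\bigr)}\right).$$

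Let $u=1$ on $K_2$ and $u=0$ at all remaining nodes. Then $0\le u\le1$, and $u=1$ on $K_1\setminus Q_{s+1}$. Hence

$$E(u)\lesssim\frac1{\ell-s+1},\qquad \|1-u\|_{L^2(K_1)}\le\frac{h_s}2 . \tag{3.21}$$

Pass to the limit as in Lemma 3.2. Any $w\in V_k$ that vanishes at $z_0$ and equals $1$ on $K_1\cap K_2$ satisfies, by (3.11) and Friedrichs' inequality,

$$1\le\|w\|_{L^2(K_1)}+\|1-w\|_{L^2(K_1)}\lesssim\bigl((k+1)\,E(w)\bigr)^{1/2}. \tag{3.22}$$

Take $s=0$ and $w=v_m$. Then (3.7) and (3.21) give $\kappa^*\gtrsim(\ell+1)/(m+1)$.

Now fix $j$ with $m<j<\ell$, and take $s=s_j$. Put

$$b_k=r_k^{-2}\|u-w_k\|_{L^2(K_1)}^2 .$$

The function $u-w_k$ is the sum of the differences $w_i-Jw_i$ for $k<i\le\ell$, and $v_i-w_i$ for $k\le i<\ell$. By (3.9), (3.10) and (2.4), each of them has $L^2(K_1)$ norm $\lesssim r_i\sqrt{q_i}$. Hence $\sqrt{b_k}\lesssim\sum_{i\ge k}2^{k-i}\sqrt{q_i}$, and (3.4) gives

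$$\sum_k(q_k+b_k)\lesssim\Phi . \tag{3.23}$$

We claim that, for $m<k\le j$,

$$b_k\le\tfrac1{64}\quad\Longrightarrow\quad E(w_k)\gtrsim L_k^{-1}. \tag{3.24}$$

If $s_k=0$, this is (3.22). If $s_k>0$, then $h_s\le h_{s_k}$ and $r_k<2h_{s_k}$. So (3.21) gives $\|1-w_k\|_{L^2(K_1)}\le\frac34h_{s_k}$, and therefore $\|w_k\|_{L^2(Q_{s_k})}\ge\frac14h_{s_k}$. Since $w_k(z_0)=0$, the claim follows from (3.11).

By (3.7), (3.23) and (3.24) with $k=j$, we have $\Phi\gtrsim L_j^{-1}$. With (3.21) this proves (3.20), the term $k=\ell$ being equal to $1$.

Assume now (2.5). Let $m<k\le j$ and $b_k\le\frac1{64}$. For finite $T$ and $y\in V_k$, we have

$$|(w_k,y)_A|\le\sqrt{q_k}\,\|y\|_{X_k}\lesssim\sqrt{q_k}\,\|y\|_k .$$

Let $y$ be fixed and vanish on $K_0\cup K_2$. Since $\|w_k\|_A$ stays bounded, the region where $a=T^{-1}$ contributes nothing to either side as $T\to\infty$. The limits thus satisfy

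$$\Bigl|\int_{K_1}\nabla w_k\cdot\nabla y\Bigr|\lesssim\sqrt{q_k}\,\Bigl(E(y)^{1/2}+r_k^{-1}\|y\|_{L^2(K_1)}\Bigr). \tag{3.25}$$

Let $\Delta\subset K_1$ be the triangle of level $k-1$ with right angle at $z_0$. Take for $y$ the nodal basis functions at $z_0+h_ke_1$ and $z_0+h_ke_2$. Their supports within $K_1$ lie in $\Delta$, where $Jw_k$ is affine. For these two functions,

$$\int_{K_1}\nabla Jw_k\cdot\nabla y=-h_k\,\partial_2Jw_k|_\Delta\qquad\text{and}\qquad\int_{K_1}\nabla Jw_k\cdot\nabla y=-h_k\,\partial_1Jw_k|_\Delta ,$$

respectively. Since $E(w_k-Jw_k)\le2q_k$ by (3.10), inequality (3.25) yields

$$\|\nabla w_k\|_{L^2(\Delta)}\lesssim\sqrt{q_k}. \tag{3.26}$$

Next let $\varphi$ be the basis function of level $k$ at $z_0$. Take $y=1-w_k-\varphi$ on $K_1$, and $y=0$ at all other nodes. This function vanishes on $K_0\cup K_2$. By (3.21) and $r_k\ge h_s$, it satisfies $r_k^{-1}\|y\|_{L^2(K_1)}\lesssim1$. The support of $\varphi$ within $K_1$ lies in $\Delta$, so (3.25) and (3.26) give

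$$E(w_k)\lesssim\sqrt{q_k}\,\bigl(1+E(w_k)^{1/2}\bigr).$$

By (3.24), it follows that $q_k\gtrsim L_k^{-2}$.

We have shown that $q_k+b_k\gtrsim L_k^{-2}$ for all $m<k\le j$. By (3.23), (3.7) and (3.21),

$$\kappa^*\gtrsim(\ell-j+L_j)\sum_{k=m+1}^jL_k^{-2}.$$

The remaining term $k=\ell$ in (1.2) exceeds the term $k=\ell-1$ by at most $1$, and equals $1$ if $\ell=m+1$. Hence $\kappa^*\gtrsim H$. ■

Theorems 3.2 and 3.3 together prove (1.2).

## 4 Practical issues

### 4.1 Choice of the smoother

In this subsection $d=2$ or $3$. Let a basic smoother $R$ satisfy $R\le A^{-1}$ and $\gamma^{-1}D\le R^{-1}\le\gamma D$. Then $\nu_k$ steps of it satisfy (2.4) and (2.5), because

$$\frac{\nu\xi}{1+\nu\xi}\le1-(1-\xi)^\nu\le\min(1,\nu\xi)\qquad(0\le\xi\le1).$$

This covers damped Jacobi, for which $R^{-1}=2D$.

It also covers the relaxed ILU factorization [1] with parameter $-1$ and natural ordering, which is the second smoother of [10]. If $\pi_x$ are its pivots, then

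$$w^tR^{-1}w=\|w\|_A^2+\sum_x\sum_{\{y,y'\}}\frac{\alpha_{xy}\alpha_{xy'}}{\pi_x}\bigl(w(y)+w(y')\bigr)^2 ,$$

where $y,y'$ are distinct interior neighbours of $x$ that follow $x$. By induction, $\pi_x\ge\sum_{y>x}\alpha_{xy}$. Hence $A\le R^{-1}\le4D$, and in particular $\pi_x\le4D(x)$.

For the lower bound on $R^{-1}$, consider a coarse cell with centre $x$. Its energy and one of the terms attached to $x$ vanish together only if $w=0$ on the cell. They therefore bound the share of that cell in $w^tDw$. If the cell touches $\partial\Omega$, its energy alone does so. Thus $R^{-1}\ge cD$ with an absolute constant $c>0$.

Polynomial acceleration does not escape Theorem 3.1 or (3.20). Let $G_k=\mathcal P(D_k^{-1}A_k)$, where $\mathcal P$ has degree $p_k$, $\mathcal P(0)=1$, and $0\le\mathcal P<1$ on $(0,2]$. Markov's inequality then gives (2.4) with $\nu_k=p_k^2$.

### 4.2 Number of smoothing steps and coarsest grid

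**Corollary 4.1** *Let $d=2$, and assume (2.4), (2.5) and (3.16).*

*(a) If $m=0$, $\ell\ge2$ and $\nu_k=\nu$ for all $k<\ell$, then*

$$\kappa^*\asymp\ell+\Bigl(\frac{\ell}{1+\log\nu}\Bigr)^2 .$$

*(b) In general, $\theta^{-1}\lesssim\kappa^*\lesssim\theta^{-2}$, where*

$$\theta=\min\left(\frac{m+1}{\ell+1},\ \min_{m<k\le\ell}\frac{1+\log_4\nu_k}{1+\ell-k}\right).$$

*Hence $\kappa^*$ is bounded over a family of V cycles if and only if $\theta$ is bounded away from zero.*

**Proof** (a) For the upper bound, use $\ell-k+L_k\le\ell+1$ and $\sum_iL_i^{-2}\lesssim1+\ell/(1+\log\nu)^2$. For the lower bound, take $k=1$ and $k=\lfloor\ell/2\rfloor$ in (1.2).

(b) The lower bound follows from (3.20). For $m<i\le k$, we have $L_i\gtrsim\theta(\ell-i+1)$, and also $L_i\ge\theta L_k$ by (3.16). Thus $L_i\gtrsim\theta(\ell-i+L_k)$. It follows that $\sum_{i\le k}L_i^{-2}\lesssim\theta^{-2}(\ell-k+L_k)^{-1}$, that is, $H\lesssim\theta^{-2}$. ■

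For fixed $m$, the worst case is unbounded in $\ell$ in both dimensions, however large the $\nu_k$ are. By [10, Theorem 3.1], the approximation property assumed there cannot hold uniformly over all levels for this class of coefficients.

### 4.3 Approximate inversion of $A_{11}$ and standard multigrid

The 2D result does not depend on exact solves with $A_{11}$.

**Proposition 4.1** *Let $d=2$, and assume (2.4), (2.5) and (3.16). Then $\kappa^*\asymp H$ also holds for the following two methods.*

*(a) The factorization in (2.3) is performed in the two-level hierarchical basis, with $A_{11}$ replaced by $P=2\operatorname{diag}(A_{11})$.*

*(b) The standard multigrid V cycle $M_\ell$. Here $B_k^{-1}$ is replaced by $pM_{k-1}p^t$, where $p$ is the inclusion $V_{k-1}\subset V_k$, and level $\ell$ also has a smoother satisfying (2.4) and (2.5) with $\nu_\ell=1$.*

*In both cases the largest eigenvalue of the preconditioned matrix lies in $[c,1]$, where $c>0$ depends only on $\gamma$.*

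**Proof** (a) Let $(y_1,y_2)$ be the hierarchical coordinates of $w$, which represent $w-Jw$ and $Jw$. Let $\hat A_{12}$ be the off-diagonal block in this basis. Lemma 3.1 holds with $f_k$ and $c_k$ replaced by

$$\hat f_k(w)=\|y_1+P^{-1}\hat A_{12}y_2\|_P^2,\qquad \hat c_k(w)=y_1^t(P-A_{11})y_1+\|\hat A_{12}y_2\|_{P^{-1}}^2 .$$

By (3.9), $A_{11}\le P\lesssim A_{11}$. Hence

$$\|w-Jw\|_A^2\le2\hat f_k(w)+2\hat c_k(w),\qquad 0\le\hat c_k(w)\lesssim\|w-Jw\|_A^2+c_k(w).$$

Thus (3.10) and the bound $\hat c_\ell(u)\lesssim\|u\|_A^2$ hold. Apart from Lemma 3.1, these are the only properties of $f_k$ and $c_k$ used in the 2D proofs. Vectors with $Ju=0$ show that the largest eigenvalue is $\gtrsim1$, so (3.5) holds up to a constant factor.

(b) Lemma 3.1 holds for $u^tM_\ell^{-1}u$ with the following changes: $v_\ell=u$, each $w_k$ ranges over $V_{k-1}$, one has $f_k=c_k=0$, and the smoothing terms include $k=\ell$. The largest eigenvalue is $\gtrsim1$ because $M_\ell\ge X_\ell^{-1}\gtrsim D_\ell^{-1}$. The proofs of Lemma 3.2 and Theorem 3.3 apply unchanged, now with $w_k=Jw_k$.

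For the upper bound, replace each $w_k$ in the proof of Theorem 3.2 by $Jw_k$. This leaves the $v_k$, $k<\ell$, unchanged. For $k<\ell$, it perturbs the smoothing term by a vector of squared norm $\|w_k-Jw_k\|_{X_k}^2\lesssim\eta_k$. The new term on level $\ell$ is $\|Ju-G_\ell u\|_{X_\ell}^2\lesssim\|u\|_A^2$. ■

### 4.4 Computational complexity

Fix $N$, and let $n$ be the number of unknowns. In 2D, take $\nu_k=2^{\ell-k}$ damped Jacobi steps and $m=\lfloor\ell/2\rfloor$. The work on level $k>m$ is $\mathcal O(2^{k-\ell}n)$. The coarsest matrix has order $\mathcal O(\sqrt n)$, so its band Cholesky factorization costs $\mathcal O(n)$.

Both methods of Proposition 4.1 then have linear cost. By Corollary 4.1(b), their condition numbers are bounded, and their contraction numbers are bounded away from one, independently of $\ell$ and of all the values $a_K$. The same corollary shows that neither a subgeometric growth of $\nu_k$ nor a choice $m=o(\ell)$ would achieve this.

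In 3D, Theorem 3.1 shows that a uniform bound requires a bounded number of levels. Under (2.4), a robust method with many levels must therefore change the coarse grid correction or the cycle.

Finally, our lower bounds concern the condition number in the limit of large contrast. They do not by themselves bound conjugate gradient iteration counts, which can be smaller when only a few eigenvalues are affected [16].
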